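# Optimal Signal Strength for Perfect Clustering in Nonuniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Lubberts showed that a spectral embedding perfectly clusters the interactions of a blockmodel hypergraph when the signal is strong enough. In their basic example, with $n$ nodes and interactions of size about $k$, their condition asks for $m\gg n^2k^3\log^2 m$ interactions. We find the correct error rate for their embedding. It involves no condition number, and it lowers the requirement to $m\gtrsim n\log n$. A rounding step lowers it further, to $m\gtrsim (n/k)\log n$. For two equal assortative classes with superlogarithmic degrees, we also determine the minimax threshold for perfect clustering, including its constant, for every interaction size $2\le k=o(n)$. A semidefinite program attains this threshold.

## 1 Introduction

Emails, synapses and coauthored papers connect groups of varying size, and the same group may appear many times. Chan and Lubberts (2025) model such data by *interaction hypergraphs*, in which the hyperedges are the sampled objects. In their blockmodel, the *type* of an interaction records how many of its nodes come from each of $d$ hidden classes. Their main theorem bounds the $2\to\infty$ error of a spectral embedding of the interactions. It shows that complete linkage groups the interactions by type without error when the classes are balanced, $m\ge n$, and

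$$\Delta^2\gg m\log^2(m)\,\kappa^{14}k^6\bar k\,d^3. \tag{1}$$

Here $\Delta$ is an eigenvalue gap, $\kappa$ is a condition number, and $k$ and $\bar k$ are the largest and average interaction sizes. They suggest weakening (1) as a direction for further work. Three questions arise:

- How accurate is the embedding? Even for bounded $k$, condition (1) needs more than $n^2$ interactions, and it deteriorates quickly as $k$ and $\kappa$ grow.
- Can another procedure benefit from large interactions?
- At what signal strength does perfect clustering become impossible?

We address all three. Let $D$ be the largest expected node degree, and suppose for the moment that there are boundedly many classes of comparable size. The original embedding clusters perfectly once $\Delta^2\gtrsim k^2(\Delta+D)\log(m+n)$, and our error bound for it has a matching lower bound. Rounding removes one factor of $k$. For two equal assortative classes, the minimax threshold is

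$$\frac{\Delta^2}{k\Delta+(k-1)D}=2\log n. \tag{2}$$

Earlier work on exact recovery in hypergraphs mostly concerns the nodes, in models where hyperedges of bounded size appear independently. Sharp thresholds are known for uniform models (Kim et al., 2018; Zhang and Tan, 2023) and nonuniform ones (Dumitriu and Wang, 2023); see Fernandez et al. (2026) for weak recovery. Entrywise eigenvector bounds were proved by Gaudio and Joshi (2023) and Deng et al. (2023), with constants depending on the hyperedge size. The latter paper also restricts the condition number. For data matrices with independent entries, there are entrywise bounds for hollowed Gram matrices (Cai et al., 2021), and Zhou and Chen (2025) remove the condition number by changing the algorithm. These results do not cover the present setting, where interaction sizes may grow and each column is sampled without replacement.

The closest analogue of (2) is the threshold of Ndaoud (2022) for Gaussian mixtures, whose Gaussian prior suggested the prior in our lower bound. We also use the Riccati equation for invariant subspaces (Stewart, 1973), the leave-one-out method (Abbe et al., 2020), the swap argument of Abbe et al. (2016), and the dual certificate of Hajek et al. (2016). Gaudio and Joshi (2023) and Deng et al. (2023) leave out a node by deleting or averaging every hyperedge that contains it. We keep those interactions and replace only the node, which gives the correct dependence on $k$.

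Section 2 describes the model and the embedding. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Model and notation

We follow the notation of Chan and Lubberts (2025) where possible.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X_{i*}$ for row $i$ of $X$, and $\|X\|_{2\to\infty}=\max_i\|X_{i*}\|$. The operator $\mathcal H$ sets the diagonal of a matrix to zero. The all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is a standard basis vector. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless parameters are declared fixed or bounded.

### 2.2 Interaction hypergraphs

**Definition (Hyper-SBM).** Partition $[n]$ into classes $N_1,\dots,N_d$ of sizes $n_r\ge2$. Fix a type matrix $\mathcal T=(\tau_{rp})\in\mathbb N^{d\times m}$ with $0\le\tau_{rp}\le n_r$. Interaction $e_p$ contains a uniformly random $\tau_{rp}$-subset of $N_r$, independently over $r$ and $p$. We observe the incidence matrix $R\in\{0,1\}^{n\times m}$.

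*Perfect clustering* means recovering the partition of $[m]$ according to equality of the columns $\tau_p$. Let $r(i)$ be the class of node $i$, and put

$$k_p=|e_p|,\quad k=\max_pk_p,\quad \beta=\frac{n_{\max}}{n_{\min}},\quad q_{rp}=\frac{\tau_{rp}}{n_r},\quad D_r=\sum_pq_{rp},\quad D=\max_rD_r .$$

Let $Z\in\{0,1\}^{n\times d}$ be the membership matrix, $B=\operatorname{diag}(1/n_r)$, and $A=\mathcal H(RR^\top)$. Define

$$M=\sqrt B\,\big(\mathcal T\mathcal T^\top-\operatorname{diag}(\mathcal T\mathbf 1)\big)\sqrt B,\qquad \mu_r=\sum_p\frac{\tau_{rp}(\tau_{rp}-1)}{n_r(n_r-1)} .$$

**Lemma 1 (Chan and Lubberts, 2025, Lemma 6).** *We have $(\mathbb EA)Z\sqrt B=Z\sqrt BM$. On vectors supported on $N_r$ with sum zero, $\mathbb EA$ acts as multiplication by $-\mu_r$.*

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$. The signal strength is $\Delta=\min_{a,r}|\lambda_a+\mu_r|$. For a confidence parameter $L\ge\log n$, our bounds are expressed through

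$$\delta^2=\frac{k\,(d+L)(\Delta+D)}{\Delta^2}. \tag{3}$$

Let $\hat U$ hold orthonormal eigenvectors for the $d$ eigenvalues of $A$ farthest from $\{-\mu_1,\dots,-\mu_d\}$. This agrees with the choice of Chan and Lubberts whenever theirs is defined. The next lemma shows that it can be made without knowing the $\mu_r$. The *isolation* of an eigenvalue is its distance to the $d$th nearest other eigenvalue, counted with multiplicity.

**Lemma 2 (Selecting the eigenvalues).** *If $\delta\le c$, then with probability at least $1-e^{-L}$, exactly $d$ eigenvalues of $A$ are farther than $\Delta/2$ from $\{-\mu_r\}$. If also $n_{\min}\ge d+2$, they are the $d$ eigenvalues of largest isolation.*

Write $\Gamma=\mathbb ER=ZB\mathcal T=U_\Gamma SV^\top$ for an SVD in which the $d$ columns of $U_\Gamma$ span $\operatorname{range}(Z)$, and let $\kappa=\sigma_1(\Gamma)/\sigma_d(\Gamma)$. Take the SVD $\hat U^\top R=\hat X\hat S\hat V^\top$. The interaction latent positions are the rows of $VS=\Gamma^\top U_\Gamma$, and their estimates are the rows of $\hat V\hat S=R^\top\hat U\hat X$.

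## 3 Theoretical Properties

Our upper bounds are nonasymptotic. They allow unequal classes, growing $d$, arbitrary interaction sizes, and $\kappa=\infty$. We use two levels of signal strength, each with a small absolute constant $c$.

**Assumption 1 (Information for the embedding).** $\beta k\delta^2\le c$, with $L\ge\log(m+n)$.

**Assumption 2 (Information for rounding).** $\beta\delta^2\le c$, with $L\ge\log n$.

Two examples with $n_1=n_2=n/2$ show how these compare with (1).

**Example 1.** This is the first example of Chan and Lubberts. Fix $\alpha\in(0,1/2)$ and let $k\ge4/\alpha$ be even. Take $\alpha m$ interactions of each of the types $(k/2,0)$ and $(0,k/2)$, and let the rest have type $(k/2,k/2)$. Then $\Delta\asymp mk^2/n$, $D\asymp mk/n$ and $\kappa\asymp1$.

**Example 2.** Let half of the interactions have type $(k/2+s,k/2-s)$ and half have the reverse type, where $\sqrt k\le s\le\min(2\sqrt k,k/4)$. Then $\lambda_2=(m/n)(4s^2-k)$, so $\Delta\asymp D=mk/n$ and $\kappa\asymp\sqrt k$.

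The three conditions become the following.

| | Condition (1) | Assumption 1 | Assumption 2 |
|---|---|---|---|
| Example 1 | $m\gg n^2k^3\log^2m$ | $m\gtrsim n\log n$ | $m\gtrsim (n/k)\log n$ |
| Example 2 | $m\gg n^2k^{12}\log^2m$ | $m\gtrsim nk\log n$ | $m\gtrsim n\log n$ |

We begin with the unmodified procedure. Recall that complete linkage repeatedly merges the two clusters whose largest cross-distance is smallest. That distance is the height of the merge.

**Theorem 3 (Perfect clustering from the spectral embedding).** *Let $L\ge\log(m+n)$ and $\delta\le c$. With probability at least $1-e^{-L}$, there is an orthogonal matrix $W$ such that*

$$\|(\hat V\hat S-VSW)_{p*}\|\le C\,\frac{\sqrt{k_p}\,\delta+k_p\delta^2}{\sqrt{n_{\min}}}\qquad\text{for all }p\in[m]. \tag{4}$$

*On this event, under Assumption 1, complete linkage on the rows of $\hat V\hat S$, cut at height $1/(2\sqrt{n_{\max}})$, clusters the interactions perfectly.*

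This contains the main theorem of Chan and Lubberts. The row sums of $\mathbb EA$ are at most $(k-1)D$, so $\Delta+D\le2kD$. Under their balance assumption, $d$ and $\beta$ are bounded and $D\lesssim m\bar k/n$. With $m\ge n$ and $L\asymp\log m$, condition (1) therefore implies Assumption 1, and (4) gives

$$\|\hat V\hat S-VSW\|_{2\to\infty}\lesssim\frac{\sqrt{m\log(m)\,k^3\bar k}}{n\Delta}.$$

Even this weakened form of (4) is smaller than their bound by a factor of order $\kappa^7k^{3/2}\sqrt{n\log m}$. The next result shows that (4) has the exact order in a broad family of models. Its conditions on the types hold in both examples.

**Theorem 4 (The rate is attained).** *Let $n\to\infty$ with $d,\beta$ bounded, $\log m=O(\log n)$, $k\le n^{1/3}$, $L=\log(m+n)$, $k\delta^2\to0$ and $M\succeq0$. Fix $\gamma>0$. Suppose that every interaction has size at least $\max(2,\gamma k)$, and that at least $\gamma m$ interactions share a type $\tau^*$ whose entries are all at least $\max(2,\gamma k)$. Then, with probability tending to one,*

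$$\min_{W\ \mathrm{orthogonal}}\|\hat V\hat S-VSW\|_{2\to\infty}\asymp\sqrt{k/n}\;\delta .$$

The factor $\sqrt k$ appears because an interaction accumulates the errors of its nodes. We can avoid it by rounding the node positions before adding them.

**Algorithm 1 (Rounded embedding).**

1. Compute $\hat U$.
2. Run complete linkage on the rows of $\hat U$ until $d$ clusters remain, and let $\hat Z$ be their membership matrix.
3. Return $\hat{\mathcal T}=\hat Z^\top R$, and group the interactions with equal columns.

**Theorem 5 (Perfect clustering after rounding).** *Under Assumption 2, with probability at least $1-e^{-L}$, Algorithm 1 returns $\mathcal T$ exactly, up to a permutation of its rows.*

Finally we locate the limit for all procedures. In the next theorem $k$, $D$ and $\Delta$ denote bounds. Let $\mathcal M(n,k,D,\Delta)$ consist of all Hyper-SBMs, with any number of interactions, such that

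$$d=2,\qquad n_1=n_2=n/2,\qquad \max_pk_p\le k,\qquad \max_rD_r\le D,\qquad \lambda_2+\min_r\mu_r\ge\Delta .$$

The last condition says that both signal eigenvalues lie at least $\Delta$ above the values $-\mu_r$. This is the sense in which we use the word *assortative*. Let $z\in\{\pm1\}^n$ equal $1$ on $N_1$ and $-1$ on $N_2$. The positive root of (2) is

$$\Delta_*=k\log n+\sqrt{k^2\log^2n+2(k-1)D\log n}.$$

**Theorem 6 (Sharp minimax threshold).** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$ through even integers, with $2\le k=o(n)$ and $D/\log n\to\infty$.*

*(a) Uniformly over $\mathcal M(n,k,D,(1+\varepsilon)\Delta_*)$, with probability tending to one, $zz^\top$ is the unique solution of*

$$\max\ \langle A,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=1\ (i\in[n]),\quad X\mathbf 1=0. \tag{5}$$

*Counting the nodes of each class in each interaction then gives a perfect clustering.*

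*(b) For every procedure, the infimum over $\mathcal M(n,k,D,(1-\varepsilon)\Delta_*)$ of its probability of perfect clustering tends to zero.*

For two equal classes and $L=\log n$, Assumption 2 amounts to $\Delta\ge C\Delta_*$. In the range of Theorem 6, it can therefore be improved only in its constant.

## 4 Discussion

The accuracy of the interaction embedding is governed by $\delta$, whatever the condition number. With boundedly many comparable classes, the embedding clusters perfectly when $k\delta^2$ is small, and its rounded version does so when $\delta^2$ is small.

Several questions remain. Theorem 4 identifies the error of the raw embedding when $k\delta^2\to0$, but we have not proved that complete linkage on it fails when $k\delta^2$ is large. Theorem 6 is a minimax statement, so particular type matrices can be easier. We have not determined the sharp constant for disassortative models, unequal or more numerous classes, logarithmic degrees, or $k\asymp n$.

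## References

E. Abbe, A. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory*, 62, 2016.

E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 48, 2020.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024. arXiv:2201.05142.

C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 49, 2021.

G.-M. Chan and Z. Lubberts. Perfect clustering in nonuniform hypergraphs. arXiv:2504.08980, 2025.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

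C. Deng, X.-J. Xu and S. Ying. Strong consistency of spectral clustering for the sparse degree-corrected hypergraph stochastic block model. arXiv:2309.10416, 2023.

I. Dumitriu and H.-X. Wang. Optimal and exact recovery on general non-uniform hypergraph stochastic block model. arXiv:2304.13139, 2023.

M. Fernandez V, L. Stephan and Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907, 2026.

J. Gaudio and N. Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. *COLT*, 2023.

D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inform. Theory*, 62, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

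K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

C. Kim, A. Bandeira and M. Goemans. Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884, 2018.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 50, 2022.

G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.*, 15, 1973.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

Q. Zhang and V. Tan. Exact recovery in the general hypergraph stochastic block model. *IEEE Trans. Inform. Theory*, 69, 2023.

Y. Zhou and Y. Chen. Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. *Ann. Statist.*, 53, 2025.

## Appendix A. Proofs

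We use three known inequalities for a sum $X$ of independent centered terms, each of norm at most $b$.

- **(B1)** For symmetric $n\times n$ matrices, $\|X\|\lesssim\sqrt{t\|\mathbb EX^2\|}+bt$ with probability at least $1-2ne^{-t}$ (Tropp, 2015).
- **(B2)** In a Euclidean space, $\|X\|\lesssim\sqrt{\operatorname{tr}\operatorname{Cov}X+t\|\operatorname{Cov}X\|}+bt$ with probability at least $1-e^{-t}$ (Bousquet, 2002, applied to unit linear functionals).
- **(B3)** For $n\times n$ matrices, let $\sigma^2=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$, and let $v^2$ be the norm of the covariance matrix of the entries. Then (Brailovskaya and van Handel, 2024, Section 2.3, applied to the dilation)
$$\mathbb E\|X\|\lesssim\sigma+(v\sigma)^{1/2}\log^{3/4}n+b^{1/3}\sigma^{2/3}\log^{2/3}n+b\log n .$$

Below, "w.h.p." means with failure probability at most $e^{-C_0L}$, where the absolute constant $C_0$ can be made as large as needed by enlarging the hidden constants. We may thus intersect $O(n)$ such events, or $O(m+n)$ of them when $L\ge\log(m+n)$. For $\delta\le1$, definition (3) gives

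$$kL\le\delta^2\Delta\le\delta\Delta,\qquad\sqrt{kDL}\le\delta\Delta .$$

Choose $U=Z\sqrt BO$, with $O$ orthogonal, so that $U^\top(\mathbb EA)U=\Lambda=\operatorname{diag}(\lambda_a)$. Let $U_r\in\mathbb R^d$ be the common row of $U$ on $N_r$, so that $\|U_r\|^2=1/n_r$. Put $Q=I-UU^\top$. For column $x_p$ of $R$, define

$$t_p=U^\top x_p,\qquad\xi_p=Qx_p=x_p-\mathbb Ex_p,\qquad\Sigma_p=\mathbb E\xi_p\xi_p^\top .$$

The vector $t_p=O^\top\sqrt B\tau_p$ is deterministic, with $\|t_p\|\le\min(\sqrt{k_p},k_p/\sqrt{n_{\min}})$. Also $\|\xi_p\|^2\le k$. The matrix $\Sigma_p$ is block diagonal, and its $r$th block is $q_{rp}\frac{n_r-\tau_{rp}}{n_r-1}(I-\mathbf 1\mathbf 1^\top/n_r)\preceq q_{rp}I$. Moreover,

$$U^\top AU=\sum_pt_pt_p^\top-O^\top\operatorname{diag}(D_r)\,O=\Lambda, \tag{6}$$

because the middle expression is deterministic.

The condition number is removed by giving each eigenvector its own scale. Let

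$$g_a=\min_r|\lambda_a+\mu_r|\ge\max(\Delta,\lambda_a),\qquad\Omega=\operatorname{diag}\big(\sqrt{\Delta/g_a}\big)\preceq I,\qquad u_p=\Omega t_p .$$

By (6),

$$\sum_pu_pu_p^\top\preceq(\Delta+D)I. \tag{7}$$

Set $w=\sum_p\xi_p$, $\Xi=\sum_p(\xi_p\xi_p^\top-\Sigma_p)$ and $\rho=\delta/\sqrt{n_{\min}}$. Define $F$ and $E$ by

$$\Delta F=QAU\Omega=\sum_p\xi_pu_p^\top-\operatorname{diag}(w)U\Omega,\qquad\Delta E=Q(A-\mathbb EA)Q=\Xi-Q\operatorname{diag}(w)Q. \tag{8}$$

The first identity holds because the columns of $\operatorname{diag}(\mathbb Ex_p)U$ are constant on classes, while those of $\operatorname{diag}(\xi_p)U$ sum to zero on classes.

**Lemma 7 (Norm bounds).** *If $\delta\le1$, then w.h.p.*

$$\|w\|_\infty\lesssim\delta\Delta,\qquad\|E\|\lesssim\delta,\qquad\|F\|_F\lesssim\delta,\qquad\|F\|_{2\to\infty}\lesssim\rho .$$

*The same bounds hold w.h.p. for the conditional expectations of $w,E,F$ given any fixed $\sigma$-field.*

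*Proof.* By (B2), $\|w\|_\infty\lesssim\sqrt{DL}+L$. Since $\mathbb E\Xi^2\preceq k\sum_p\Sigma_p\preceq kDI$, (B1) gives $\|\Xi\|\lesssim\sqrt{kDL}+kL$. This proves the first two bounds.

Let $\alpha_p$ be independent centered vectors with $\mathbb E\|\alpha_p\|^2\le s^2$ and $\|\alpha_p\|\|u_p\|\le b$. By (7), the covariance of $\sum_p\alpha_pu_p^\top$ has trace at most $s^2d(\Delta+D)$. Its norm is at most $s^2(\Delta+D)$, because $\sum_p\mathbb E(\alpha_p^\top Hu_p)^2\le s^2\sum_p\|Hu_p\|^2$ for every matrix $H$. Hence w.h.p.

$$\Big\|\sum_p\alpha_pu_p^\top\Big\|_F\lesssim s\sqrt{(d+L)(\Delta+D)}+bL. \tag{9}$$

Apply (9) with $\alpha_p=\xi_p$ and $s^2=b=k$. Apply it again with $\alpha_p=\xi_{ip}$, $s^2=k/n_{\min}$ and $b=k/\sqrt{n_{\min}}$. This handles the first term of $\Delta F$ in both norms.

Row $i$ of the second term has norm at most $|w_i|/\sqrt{n_{r(i)}}\lesssim\rho\Delta$. The vector $(w_i/\sqrt{n_{r(i)}})_i$ has covariance of trace at most $dD$ and norm at most $D$. By (B2), its length is $\lesssim\sqrt{(d+L)D}+\sqrt kL\lesssim\delta\Delta$.

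Integrating the tails in (B1) and (B2) gives the same bounds for the moment norms of order $C_0L$. Conditional expectation does not increase these norms, so Markov's inequality gives the last claim. ∎

Let $K_r=\operatorname{diag}_a\big(g_a/(\lambda_a+\mu_r)\big)$, and define $\mathcal K(X)_{i*}=X_{i*}K_{r(i)}$. The map $\mathcal K$ increases no row norm, and it preserves the condition $QX=X$.

**Lemma 8 (The invariant subspace).** *Suppose that $\|E\|,\|F\|_F\le\epsilon\le1/20$. Then*

$$\Phi(Y)=\mathcal K\big(F+(E-YF^\top)Y\Omega^2\big)$$

*is a $1/2$-contraction of $\{Y:QY=Y,\ \|Y\|_F\le2\epsilon\}$ in Frobenius norm. Its fixed point $Y$ satisfies $\operatorname{range}(\hat U)=\operatorname{range}(U+Y\Omega)$, and the conclusions of Lemma 2 hold.*

*Proof.* On this set, $\|\Phi(Y)\|_F\le\epsilon+2\epsilon^2+4\epsilon^3\le2\epsilon$, and the Lipschitz constant is at most $\epsilon+4\epsilon^2\le1/2$.

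Put $Y_0=Y\Omega$, $F_0=QAU=\Delta F\Omega^{-1}$ and $G=QAQ=-\operatorname{diag}(\mu_{r(i)})Q+\Delta E$. Since $Y_0F_0^\top=\Delta YF^\top$, the equation $Y=\Phi(Y)$ is equivalent to

$$F_0+GY_0=Y_0(\Lambda+F_0^\top Y_0).$$

Together with (6), this gives $A(U+Y_0)=(U+Y_0)(\Lambda+F_0^\top Y_0)$. Now $\Lambda+F_0^\top Y_0=\Omega^{-1}(\Lambda+\Delta F^\top Y)\Omega$. By the Bauer–Fike theorem, these $d$ eigenvalues of $A$ lie within $2\epsilon^2\Delta$ of $\{\lambda_a\}$. They are therefore at least $0.9\Delta$ from $\{-\mu_r\}$.

The orthogonal complement of $\operatorname{range}(U+Y_0)$ consists of the vectors $\iota(x)=x-UY_0^\top x$ with $Qx=x$. It is invariant under $A$, so taking $Q$-components shows that

$$A\,\iota(x)=\iota\big(-\operatorname{diag}(\mu_{r(i)})x+\Delta(E-FY^\top)x\big).$$

Here $\|E-FY^\top\|\le0.055$ and $\|x\|\le\|\iota(x)\|\le1.01\|x\|$. By Bauer–Fike again, the other $n-d$ eigenvalues lie within $\Delta/10$ of $\{-\mu_r\}$. This identifies $\operatorname{range}(\hat U)$.

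If $x$ is supported on $N_r$, then $\|(A+\mu_rI)\iota(x)\|\le(\Delta/10)\|\iota(x)\|$. By the Courant–Fischer theorem, at least $n_r-1$ eigenvalues lie within $\Delta/10$ of $-\mu_r$. When $n_{\min}\ge d+2$, each unselected eigenvalue thus has isolation at most $0.2\Delta$, while each selected one has isolation at least $0.8\Delta$. ∎

Lemma 2 follows from Lemmas 7 and 8 with $\epsilon=C\delta$. The next lemma is the main step.

**Lemma 9 (Entrywise expansion).** *If $\delta\le c$, then w.h.p. $\|Y\|_{2\to\infty}\lesssim\rho$ and $\|Y-\mathcal K(F)\|_{2\to\infty}\lesssim\delta\rho$.*

*Proof.* Fix $i\in N_r$ and write $q_p=q_{rp}$. We generate the columns independently as follows. If $q_p=1$, set $x_p'=x_p$ and $b_p=0$. Otherwise, let $x'_p$ be the indicator of a uniform set of type $\tau_p$ avoiding $i$, and draw an independent $b_p\sim\text{Bernoulli}(q_p)$. When $b_p=0$, set $x_p=x_p'$. When $b_p=1$, obtain $x_p$ by replacing a uniformly chosen class-$r$ member $J_p$ of that set with $i$. This gives $x_p$ the correct law, and

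$$v_p:=x_p-x_p'=b_p(\mathbf e_i-\mathbf e_{J_p}).$$

Let $\mathcal F$ be generated by all the $x_p'$, and let $\bar w,\bar\Xi,\bar E,\bar F$ be conditional expectations given $\mathcal F$. By Lemma 7, w.h.p. the map $\bar\Phi$ built from $(\bar E,\bar F)$ is also a contraction. Its fixed point $\bar Y$ is $\mathcal F$-measurable, with $Q\bar Y=\bar Y$ and $\|\bar Y\|_F\lesssim\delta$. Put $y=\|Y\|_{2\to\infty}$ and $\bar y=\|\bar Y\|_{2\to\infty}$. We claim that w.h.p.

$$\|F-\bar F\|_F\lesssim\rho,\qquad\|(E-\bar E)\bar Y\|_F\lesssim\delta(\rho+\bar y),\qquad\|(\bar E\bar Y)_{i*}\|\lesssim\delta\bar y. \tag{10}$$

*First bound.* Given $\mathcal F$, the $v_p$ are independent and $\mathbb E[\|v_p\|^2\mid\mathcal F]\le2q_p\le2k/n_{\min}$. The matrix $\Delta(F-\bar F)$ is the conditionally centered version of

$$\sum_pv_pu_p^\top-\sum_p\operatorname{diag}(v_p)U\Omega .$$

By (9), the first sum contributes $\lesssim\rho\Delta$. By (B2), the second contributes $\lesssim(\sqrt{DL}+L)/\sqrt{n_{\min}}\lesssim\rho\Delta$.

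*Second bound.* Let $\xi_p'=Qx_p'=\xi_p-v_p$. Then $\|\xi_p'\|^2\le k$ and $\mathbb E\xi_p'\xi_p'^\top\preceq2\Sigma_p+4q_pI$. By (B1), w.h.p. $\|\sum_p\xi_p'\xi_p'^\top\|\lesssim D+kL$. The matrix $\Delta(E-\bar E)\bar Y$ is the conditionally centered sum of

$$\zeta_p=v_p\xi_p'^\top\bar Y+\xi_pv_p^\top\bar Y-Q\operatorname{diag}(v_p)\bar Y .$$

Since $\xi_p'^\top\bar Y=x_p'^\top\bar Y$, we have $\|\zeta_p\|_F\lesssim b_p(\|\xi_p'^\top\bar Y\|+\sqrt k\,\bar y)\lesssim k\bar y$. Furthermore,

$$\sum_p\mathbb E[\|\zeta_p\|_F^2\mid\mathcal F]\lesssim\frac k{n_{\min}}\Big\|\sum_p\xi_p'\xi_p'^\top\Big\|\,\|\bar Y\|_F^2+kD\bar y^2\lesssim k(D+kL)\rho^2+kD\bar y^2 .$$

Applying (B2) conditionally bounds the centered sum by a constant times $(\sqrt{kDL}+kL)(\rho+\bar y)\lesssim\delta\Delta(\rho+\bar y)$.

*Third bound.* Let $f=Qf$ be deterministic. For $q_p<1$, we have $\xi_{ip}=b_p-q_p$ and $\xi_p^\top f=x_p'^\top f+b_p(f_i-f_{J_p})$. Therefore

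$$\mathbb E[\xi_{ip}\xi_p^\top f\mid\mathcal F]=q_p(1-q_p)f_i-\frac{1-q_p}{n_r}\sum_{j\in N_r}x'_{jp}f_j .$$

For $q_p=1$ both sides vanish. Subtracting expectations and summing over $p$ gives

$$(\bar\Xi f)_i=-\frac1{n_r}\sum_{j\in N_r}h_jf_j,\qquad h_j=\sum_p(1-q_p)(x'_{jp}-\mathbb Ex'_{jp}).$$

This identity is linear in $f$, so it also holds for the columns of $\bar Y$. Each $h_j$ has variance at most $2D$, so w.h.p. $\max_j|h_j|\lesssim\sqrt{DL}+L\lesssim\delta\Delta$. The rows of $Q$ have $\ell_1$ norm at most $2$, so row $i$ of $Q\operatorname{diag}(\bar w)\bar Y$ has norm at most $2\|\bar w\|_\infty\bar y\lesssim\delta\Delta\bar y$. This proves (10).

By the contraction property and (10),

$$\|Y-\bar Y\|_F\le2\|\Phi(\bar Y)-\bar\Phi(\bar Y)\|_F\lesssim\|F-\bar F\|_F+\|(E-\bar E)\bar Y\|_F\lesssim\rho+\delta\bar y .$$

Since $\bar y\le y+\|Y-\bar Y\|_F$ and $\delta$ is small, $\bar y\lesssim y+\rho$. Consequently,

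$$\|(EY)_{i*}\|\le\|E\|\|Y-\bar Y\|_F+\|(E-\bar E)\bar Y\|_F+\|(\bar E\bar Y)_{i*}\|\lesssim\delta(\rho+y).$$

Take a union bound over $i$. As $\|YF^\top Y\|_{2\to\infty}\lesssim\delta^2y$, the equation $Y=\Phi(Y)$ gives $\|Y-\mathcal K(F)\|_{2\to\infty}\lesssim\delta(\rho+y)$. Lemma 7 then gives $y\lesssim\rho+\delta y$, and both claims follow. ∎

**Proof of Theorems 3 and 5.** By Lemma 8, there is an orthogonal matrix $O_1$ with

$$\hat UO_1=(U+Y\Omega)\Theta,\qquad\Theta=(I+\Omega Y^\top Y\Omega)^{-1/2},\qquad\|\Theta-I\|\lesssim\delta^2. \tag{11}$$

We use a simple property of complete linkage. If every distance within a group is smaller than every distance between groups, then all merges within groups occur before any other merge.

By (11) and Lemma 9, $\|\hat UO_1-U\|_{2\to\infty}\lesssim\rho$. For $r\ne r'$, we have $\|U_r-U_{r'}\|\ge1/\sqrt{n_{\max}}$. Under Assumption 2 the error is less than a quarter of this separation. Hence $\hat Z=Z$ up to a permutation of columns. Since $Z^\top R=\mathcal T$, Theorem 5 follows.

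For Theorem 3, the matrices $\hat V\hat S$ and $VS$ equal $R^\top\hat UO_1$ and $R^\top U$ up to orthogonal factors on the right. For a suitable $W$, the error in row $p$ is thus at most

$$\|t_p\|\|\Theta-I\|+\|x_p^\top Y\|\le\|x_p^\top\mathcal K(F)\|+Ck_p\delta\rho. \tag{12}$$

By (8),

$$\Delta\,\mathcal K(F)^\top x_p=\sum_{l=1}^m\sum_{r=1}^d\chi^{(p)}_{rl}c_{rl},\qquad\chi^{(p)}_{rl}=\sum_{i\in e_p\cap N_r}\xi_{il},\qquad c_{rl}=K_r(u_l-\Omega U_r). \tag{13}$$

We have $|\chi^{(p)}_{rl}|\le\tau_{rp}$ and $\|c_{rl}\|\le2k/\sqrt{n_{\min}}$. So the term for each $l$, including $l=p$, has norm at most $2k_pk/\sqrt{n_{\min}}$.

Given $e_p$, the variables $\chi^{(p)}_{rl}$ with $l\ne p$ are independent and centered, with variance at most $\tau_{rp}q_{rl}$. By (7), $\sum_lq_{rl}c_{rl}c_{rl}^\top\preceq4k(\Delta+D)I/n_{\min}$. The sum over $l\ne p$ therefore has covariance at most $4k_pk(\Delta+D)I_d/n_{\min}$. By (B2), w.h.p.

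$$\|x_p^\top\mathcal K(F)\|\lesssim\frac{\sqrt{k_pk(d+L)(\Delta+D)}+k_pkL}{\Delta\sqrt{n_{\min}}}\le\sqrt{k_p}\,\rho+k_p\delta\rho .$$

A union bound over $p$ proves (4). If $\tau_p\ne\tau_l$, then $\|t_p-t_l\|\ge1/\sqrt{n_{\max}}$. Under Assumption 1, the error (4) is below $1/(4\sqrt{n_{\max}})$. The height $1/(2\sqrt{n_{\max}})$ then separates the distances within types from those between types. ∎

Both lower bounds use negative association. We need the following facts from Joag-Dev and Proschan (1983). A uniformly permuted vector is negatively associated. The property is preserved by independent unions and by sums over disjoint index sets. It implies that the events $\{X_i\ge x\}$ are pairwise nonpositively correlated.

**Lemma 10 (Many large deviations).** *Let $X_1,\dots,X_N$ be negatively associated and identically distributed. Suppose that $X_1$ is a sum of independent, centered, uniformly bounded terms, with total variance $v\to\infty$ and total third absolute moment $o(v)$. If $x>0$ is fixed and $\limsup x^2v/\log N<2$, then $\#\{i:X_i\ge xv\}\to\infty$ in probability.*

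*Proof.* Taylor expansion gives $\log\mathbb Ee^{sX_1}=(s^2/2+o(1))v$ for every fixed real $s$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives $\mathbb P(X_1\ge xv)=\exp(-(x^2/2+o(1))v)$. So the expected count diverges. Its variance is at most its mean, and Chebyshev's inequality applies. ∎

**Proof of Theorem 4.** The upper bound is Theorem 3. For the lower bound, the assumptions give $D_r\asymp mk/n$ and $\mu_r\asymp mk^2/n^2$ for all $r$. They also give $m\gtrsim n$, since $k^2L\le\Delta\le2kD$ for large $n$. As $M\succeq0$, we have $g_d=\Delta$, $\Omega_{dd}=1$ and $(K_r)_{dd}\asymp1$.

Fix a set $\mathcal I$ of $\lceil n^{1/10}\rceil$ interactions of type $\tau^*$. They are pairwise disjoint with probability $1-O(n^{1/5}k^2/n)\to1$. Condition on such a realization. For $p\in\mathcal I$, let $X_p$ be the $d$th coordinate of the sum in (13), restricted to $l\notin\mathcal I$. By disjointness, the omitted terms have the same total for every $p\in\mathcal I$. By (11) and Lemma 9, the distance between rows $p,p'\in\mathcal I$ of $\hat V\hat S$ is therefore at least

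$$\frac{|X_p-X_{p'}|}{2\Delta}-Ck\delta\rho. \tag{14}$$

The $X_p$ are identically distributed. They are negatively associated, as are their negatives, because the coefficient of $\xi_{il}$ is constant over $i\in N_r$. Let $\sigma^2$ be their variance. We have $\operatorname{Var}\chi^{(p)}_{rl}\asymp k\tau_{rl}/n$. Since $t_{ld}=\sum_r\tau_{rl}U_{rd}$, the Cauchy–Schwarz inequality gives

$$\sum_r\tau_{rl}(t_{ld}-U_{rd})^2\ge\frac{(k_l-1)^2}{k_l}t_{ld}^2\gtrsim kt_{ld}^2 .$$

By (6) and $\mu_r\le D_r$, we have $\sum_lt_{ld}^2\ge\lambda_d+\min_rD_r\gtrsim\Delta+D$. Removing $\mathcal I$ loses at most half of this sum, since $\mathcal I$ contains at most half of the interactions of its type. Hence $\sigma^2\gtrsim k^2(\Delta+D)/n$.

The independent summands of $X_p\sqrt{\log n}/\sigma$ are thus bounded by $Ck\sqrt{\log n/(\Delta+D)}\lesssim\sqrt k\,\delta\to0$. Apply Lemma 10 to $\pm X_p\sqrt{\log n}/\sigma$, with $v=\log n$ and $x=1/3$. With probability tending to one, some $p,p'\in\mathcal I$ satisfy $X_p-X_{p'}\ge\frac23\sigma\sqrt{\log n}$. Then (14) is $\gtrsim\sqrt{k/n}\,\delta$. Rows $p$ and $p'$ of $VSW$ coincide for every $W$, so one of them has error at least half this distance. ∎

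We turn to Theorem 6. From now on $k,D$ are the bounds in that theorem, and $\Delta=(1\pm\varepsilon)\Delta_*$. Thus

$$\Delta\asymp\sqrt{kD\log n}+k\log n,\qquad\log n\ll\Delta\ll kD,\qquad k(\Delta+D)\asymp\Delta^2/\log n. \tag{15}$$

At this signal strength, (B1) only bounds the noise by $O(\Delta)$, so we need a sharper estimate.

**Lemma 11 (Noise at the threshold).** *Uniformly over $\mathcal M(n,k,D,\Delta)$, we have $\mathbb E\|Q(A-\mathbb EA)Q\|=o(\Delta)$.*

*Proof.* The matrix in question equals $Q(\Xi-\operatorname{diag}w)Q$. Direct calculation gives $\Xi_{ii}-w_i=-2\sum_pq_{r(i)p}\xi_{ip}$. The expected maximum of these absolute values is $\lesssim(k/n)\sqrt{D\log n}=o(\Delta)$. It remains to bound $\mathcal H(\Xi)$.

We use the standard decoupling identity $\mathcal H(\Xi)=4\,\mathbb E_{\mathcal I}[P_{\mathcal I}\Xi P_{\mathcal I^c}]$, where $\mathcal I$ is a uniform subset of $[n]$ and $P_{\mathcal I}$ is its coordinate projection. Since $\mathbb E\|\Xi\|\lesssim\Delta$, it suffices to treat a fixed $\mathcal I$ with $|\mathcal I\cap N_r|\ge n/8$ for both $r$.

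Let $\Pi$ project onto the span of the indicators of these two sets, and let $Q_{\mathcal I}=P_{\mathcal I}-\Pi$. Then $\mathbb E\|\Pi\Xi\|_F^2=\operatorname{tr}(\Pi\,\mathbb E\Xi^2)\le2kD=o(\Delta^2)$. Since $Q_{\mathcal I}\Sigma_pP_{\mathcal I^c}=0$, the remaining part is

$$Q_{\mathcal I}\Xi P_{\mathcal I^c}=\sum_p\sum_{j\in e_p\cap\mathcal I}Q_{\mathcal I}\mathbf e_j\psi_p^\top,\qquad\psi_p=P_{\mathcal I^c}\xi_p .$$

Condition on all the $\psi_p$. The sets $e_p\cap\mathcal I\cap N_r$ are then independent uniform samples of known sizes. Replacing a sample without replacement by one with replacement can only increase the expectation of a convex function of its sum (Hoeffding, 1963; Gross and Nesme, 2010). Doing this for each sample gives a sum $X$ of independent centered matrices of norm at most $\sqrt k$. With $\theta=\|\sum_p\xi_p\xi_p^\top\|$, its conditional moments satisfy

$$\|\mathbb EXX^\top\|\le4kD,\qquad\|\mathbb EX^\top X\|\le k\theta,\qquad\|\operatorname{Cov}X\|\le8k\theta/n .$$

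By (B1), $\mathbb E\theta\lesssim D+k\log n$. Put $\sigma^2=k(D+k\log n)$. Then (B3) and Jensen's inequality give

$$\mathbb E\|X\|\lesssim\sigma+\sigma n^{-1/4}\log^{3/4}n+k^{1/6}\sigma^{2/3}\log^{2/3}n+\sqrt k\log n .$$

Because $k\log n=o(\sigma^2)$, this is $o(\sigma\sqrt{\log n})=o(\Delta)$. ∎

Let $s_p=z^\top x_p=\tau_{1p}-\tau_{2p}$. In the basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$, the matrix $M$ has diagonal entries $\frac1n\sum_pk_p(k_p-1)$ and $\lambda:=\frac1n\sum_p(s_p^2-k_p)$. Its off-diagonal entry is $h:=\frac1n\sum_p(k_p-1)s_p$. Let $\sigma_j^2=j(n-j)/(n-1)$, which is the variance of $\sum_{i\in e}z_i$ for a uniform $j$-set $e$. Expanding the definition of $\mu_r$ gives

$$g:=\lambda+\frac{\mu_1+\mu_2}2=\frac{n-1}{n(n-2)}\sum_p\big(s_p^2-\sigma_{k_p}^2\big),\qquad\mu_1-\mu_2=\frac{4h}{n-2}.$$

Since $\lambda$ is the smaller diagonal entry, for $n\ge4$ we obtain

$$g-2|h|\le\lambda_2+\min_r\mu_r\le g. \tag{16}$$

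**Proof of Theorem 6(a).** Let $T=Az$, so that $T_i=\sum_px_{ip}(s_p-z_i)$. Put

$$a=\frac\Delta{k\Delta+(k-1)D},\qquad a'=ae^a(1-ka/2).$$

Then $a\le1/k$, $a\to0$ and $a\Delta\ge2(1+\varepsilon)\log n$. As $k\ge2$, we also have $a(1-ka/2)\le a'\le a$.

For $i\in N_1$ and $j\in N_2$, the variables $x_{ip},x_{jp}$ are independent Bernoulli variables. Using $1+x\le e^x$,

$$\log\mathbb Ee^{-a(T_i-T_j)}\le\frac2n\sum_p\Big[e^a\big(k_p\cosh(as_p)-s_p\sinh(as_p)\big)-k_p\Big].$$

Because $ak_p\le1$, every nonconstant Taylor coefficient of $s\mapsto k_p\cosh(as)-s\sinh(as)$ is nonpositive. This even function is therefore at most $k_p-a(1-ka/2)s^2$. Also $e^a-1-a'\le(ke^a-1)a^2/2$. Hence

$$\log\mathbb Ee^{-a(T_i-T_j)}\le\frac2n\sum_p\big[(e^a-1-a')k_p-a'(s_p^2-k_p)\big]\le(ke^a-1)a^2D-2a'\lambda .$$

By (16), $2a'\lambda+a(\mu_1+\mu_2)\ge2a'g\ge2a(1-ka/2)\Delta$. For fixed $\eta>0$, Markov's inequality now gives

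$$\mathbb P(T_i-T_j+\mu_1+\mu_2\le2\eta\Delta)\le\exp\Big(-2(1-\eta)a\Delta+a^2\big(k\Delta+(ke^a-1)D\big)\Big)=e^{-(1-2\eta-o(1))a\Delta}.$$

For $\eta$ small in terms of $\varepsilon$, this is $o(n^{-2})$. So, with probability tending to one, the event fails for every pair. There is then a number $\theta$ such that

$$z_i(T_i-\theta)+\mu_{r(i)}\ge\eta\Delta\qquad\text{for all }i .$$

Let $H=\operatorname{diag}\big(z_i(T_i-\theta)\big)-A$. Then $Hz=-\theta\mathbf 1$. By Lemmas 1 and 11, with probability tending to one, every unit vector $f\perp\mathbf 1,z$ satisfies

$$f^\top Hf\ge\eta\Delta-\|Q(A-\mathbb EA)Q\|>0 .$$

Thus the quadratic form of $H$ is nonnegative on $\mathbf 1^\perp$, and it vanishes there only on multiples of $z$. For any $X$ feasible in (5), we get $\langle A,zz^\top-X\rangle=\langle H,X\rangle\ge0$, with equality only for $X=zz^\top$. ∎

**Proof of Theorem 6(b).** We construct a prior that lies in $\mathcal M(n,k,D,\Delta)$ with probability tending to one, and under which every procedure succeeds with probability $o(1)$.

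*The prior.* Fix $\eta>0$ small enough that $(1+\eta)^4(1-\varepsilon)<1-\eta$. Put

$$m_1=\lfloor(1-\eta)nD/k\rfloor,\qquad D'=m_1k/n,\qquad\Delta'=(1+\eta)\Delta,\qquad\nu=k\Delta'+(k-1)D' .$$

Draw $z$ uniformly among balanced sign vectors. Draw $m_1$ independent $k$-sets $e$ with probabilities proportional to $\exp(\theta s(e)^2/2)$, where $s(e)=\sum_{i\in e}z_i$. Then add $\lceil2n\log n\rceil$ independent uniform pairs. Given $z$ and the types, this is a Hyper-SBM. Choose $\theta>0$ so that

$$\mathbb Es^2=\sigma_k^2+k\Delta'/D' .$$

This is possible because $\mathbb Es^2$ increases continuously in $\theta$ from $\sigma_k^2\le k$ to $k^2$, and $k\Delta'/D'=o(k^2)$ by (15).

The law of each $s_p$ is symmetric, so $\mathbb Eh=0$ and $\mathbb Eg\sim\Delta'$. Both $g$ and $h$ have variance $\lesssim(k^2/n^2)\sum_p\mathbb Es_p^2\lesssim k^2(\Delta+D)/n=o(\Delta^2)$. The degrees $D_r=\frac1n\sum_p(k_p\pm s_p)$ have mean $(1-\eta+o(1))D$ and variance $\lesssim(\Delta+D)/n=o(D^2)$. By (16), the model lies in $\mathcal M(n,k,D,\Delta)$ with probability tending to one.

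*A moment bound.* Let $a=\Delta'/\nu$, so that $a\le1/k$ and $a\to0$. We claim that

$$a\,\mathbb E(|s|+1)^3=o(\mathbb Es^2). \tag{17}$$

This is clear for bounded $k$, so by passing to subsequences we may assume $k\to\infty$. When $\theta=0$, the hypergeometric probabilities are within a factor $e^{O(k^2/n)}$ of the binomial ones. Stirling's formula then gives, uniformly over attainable $x$,

$$\mathbb P_0(s=xk)=e^{-k\phi(x)+o(k)},\qquad\phi(x)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)} .$$

For fixed $b>1$, the function $bx^2/2-\phi(x)$ has a positive maximum. The choice $\theta=b/k$ would therefore give $\liminf\mathbb Es^2/k^2>0$. Our choice has $\mathbb Es^2=o(k^2)$, so monotonicity forces $\theta k\le1+o(1)$. The normalizing constant $\mathbb E_0e^{\theta s^2/2}$ is at least one, and hence $\mathbb P(|s|>xk)\le e^{-k(x^4/12-o(1))}$ for each fixed $x>0$. Thus $\mathbb E|s|^3\le xk\,\mathbb Es^2+o(1)$ for each such $x$, which proves (17).

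*Many labelings are more likely than the truth.* For the rest of the proof, form $A$ and $T=Az$ from the first $m_1$ interactions only, and restrict sums over $p$ accordingly. The posterior probability of a balanced $z'$ is proportional to $\exp(\theta z'^\top Az'/2)$. Swapping $i\in N_1$ with $j\in N_2$ increases it exactly when

$$T_i-T_j+2A_{ij}<0. \tag{18}$$

Condition on $z$ and the types. By the variance bound above, the left side of (18) has conditional mean

$$\frac{2(n-1)}{n^2}\sum_p(s_p^2-\sigma_k^2)=(2+o_P(1))\Delta' .$$

By (B2), with probability tending to one, all these $A_{ij}$ are within $O(\sqrt{kD\log n/n}+\log n)=o(\Delta)$ of their conditional means.

For $i\in N_1$, the conditional variance of $T_i$ is $(1-o(1))\frac1n\sum_p(k+s_p)(s_p-1)^2$. Over the random types, this normalized sum has expectation

$$\frac{m_1}n\big((k-2)\mathbb Es^2+k\big)\sim\nu .$$

Its terms are independent, nonnegative, and at most $8k^3/n=o(\nu)$. So it equals $(1+o_P(1))\nu$.

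Now consider $X_i=-a(T_i-\mathbb E[T_i\mid z,\mathcal T])$ for $i\in N_1$. Conditionally, these variables are negatively associated and identically distributed, with independent summands bounded by $2$. Their variance is $v=(1+o_P(1))\Delta'^2/\nu\asymp\log n$. The total third absolute moment is at most $a^3(2k/n)\sum_p(|s_p|+1)^3$. By (17) and $D'\mathbb Es^2\le2\nu$, this is $o_P(v)$. Finally,

$$(1+\eta)^2\,\frac{\Delta'^2}{\nu}\le\Big(\frac{(1+\eta)^4(1-\varepsilon)}{1-\eta}+o(1)\Big)\,2\log n .$$

Lemma 10 applies with $x=1+\eta$. It gives a diverging number of $i\in N_1$ for which $T_i$ is at least $(1+\eta/2)\Delta'$ below its mean. By symmetry, a diverging number of $j\in N_2$ have $T_j$ that far above its mean. All these pairs satisfy (18). Hence the posterior probability $\pi(z\mid R)$ of the true labeling tends to zero in probability.

*From labelings to clusterings.* With probability tending to one, the added uniform pairs form a connected graph. On this event, any proposed partition of the interactions is induced by at most eight labelings. Indeed, the added pairs must occupy at most three blocks, and the set of mixed pairs among them is either one of those blocks or empty. Connectivity then determines the labeling up to sign. For every procedure and every $\gamma>0$, it follows that

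$$\mathbb P(\text{perfect clustering})\le8\gamma+\mathbb P\big(\pi(z\mid R)>\gamma\big)+o(1)=8\gamma+o(1).$$

The average success probability under the prior is therefore $o(1)$. Since the prior lies in $\mathcal M(n,k,D,\Delta)$ with probability tending to one, the infimum over that class is $o(1)$ as well. ∎
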